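# Near-Optimal Nonconvex Hierarchical Federated Learning on Every Fixed Mobility and Communication Schedule

Claude

*Autonomous unpublished manuscript*

***Abstract*—The speed of hierarchical federated learning (HFL) with mobile devices depends on which devices each edge serves, when the cloud aggregates, and what devices carry between edges. We determine this dependence, up to logarithmic factors, for every such pattern that is fixed in advance. We describe a pattern by a partial order of events and attach to it an integer $\Phi$, its relay number. For $L$-smooth nonconvex device losses with initial gap $\Delta$, known initial gradients, and unrestricted local computation and message sizes, the minimax squared gradient norm is $\tilde\Theta(L\Delta/(\Phi+1))$. An online method attains this error without predicting any trajectory. The lower bound holds for all randomized algorithms and every positive level of gradient noise. It uses very high dimension and losses that depend on the pattern. Consequently, averaging many models gains at most a polylogarithmic factor over relaying one model along one path. We obtain a closed form for periodic mobility. We also show that vectors carried between edges can gain a factor of the cloud period, up to logarithms, where a dimension-independent number of bits cannot.**

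## I. Introduction

In hierarchical federated learning (HFL), edges train with the devices in their range, and a cloud merges the edge models from time to time. When devices move, each edge sees a changing part of the data. Zhang et al. [1] study this setting for smooth nonconvex losses and a known mobility trace. They derive an error bound, choose sampling probabilities that reduce it, and ask whether experience gathered at one edge can be used at another. Other analyses find that mobility slows training [2] or speeds it up [3].

These works bound the error of particular algorithms. Behind them lies a more basic question: given who meets whom and when, how well can *any* algorithm train? Tight answers are known for one server with separate clients [4], and for the worst network with a given diameter or spectral gap [5], [6]. No such parameter describes an individual mobility trace. An answer for every trace faces two challenges.

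The first challenge is overlap. The usual lower bound stores each link of a hard chain function on a fixed set of devices [7], and so stops only the edges that never meet this set. Suppose the $M$ devices are the points of a binary vector space and each edge meets one affine hyperplane. Every edge misses half of the devices. Yet a link stored on a constant fraction of them stops only $O(1)$ of the $2M-2$ edges.

The second challenge is that information travels along many routes and then merges. Several edges may advance separate models, and devices may carry gradients between them. A lower bound must account for every way of combining these contributions.

We meet the first challenge with a loss that makes a model reveal which devices trained it. The loss then asks for a device that the edge is unlikely to have. We meet the second with a counting argument, which reduces progress along many routes to progress along one. Our contributions are as follows.

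- We define the relay number $\Phi$ of an arbitrary schedule of encounters and messages. It is a purely combinatorial quantity.
- We give an online algorithm, RELAY, whose squared gradient norm is $O(L\Delta\log M/(\Phi+1))$ when local computation is unrestricted.
- We prove a lower bound that matches up to logarithms on every fixed schedule, in high dimension and with arbitrarily small noise. To our knowledge, this is the first such characterization for heterogeneous nonconvex optimization under arbitrary information flow.
- We evaluate $\Phi$ for periodic mobility, and we quantify what carrying information between edges is worth.

## II. Preliminaries

### A. Hierarchical Networks as Schedules

Let $\mathcal M$ be a set of $M\ge2$ devices. A *schedule* is a finite partially ordered set $(\mathcal V,\preceq)$ of $V$ events, with a least event $o$ and a set $A_v\subsetneq\mathcal M$ for each event $v$. Event $v$ can query the devices in $A_v$. The relation $u\preceq v$ means that everything known at $u$ is known at $v$. This is the graph oracle model [8] with device-dependent losses.

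HFL over $T$ time steps, with cloud period $T_g$, gives the following schedule.

**Edges:** Edge $n$ has events $(n,0)\prec\dots\prec(n,T)$, which have no devices.

**Devices:** If edge $n$ serves device $m$ in step $t$, an event $(m,n,t)$ with device set $\{m\}$ lies between $(n,t)$ and $(n,t+1)$. A device *carries its state* if its own events are also ordered by time. In [1], devices carry only scalar statistics.

**Cloud:** When $T_g$ divides $t$, the events $(n,t)$ of all edges are merged into one cloud event.

Asynchronous clouds, edge-to-edge links, deeper hierarchies, replicated data and time-varying peer networks are also schedules.

### B. Learning on a Schedule

The goal is to find a point with small gradient for
$$f(w)=\frac1M\sum_{m\in\mathcal M}F_m(w),\qquad w\in\mathbb R^d .$$
A query $(m,w)$ returns a stochastic gradient $g_m(w)$ with fresh noise. An *algorithm* has a rule for each dimension $d$, shared randomness, and a budget $Q$ that may depend on everything except $d$. It proceeds as follows.

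1) *Initialization:* Each device is queried at most $Q$ times at $w^0=0$. The answers are known at $o$.

2) *Events:* The events run in a fixed order compatible with $\preceq$. Event $v$ knows all queries and answers of its predecessors. It makes at most $Q$ adaptive queries to devices in $A_v$.

3) *Side information:* Each event may publish $Q$ bits to all events that run later, whether or not they succeed it in $\preceq$. This covers finite-precision statistics such as those of [1].

4) *Output:* The output $\hat w$ may depend on everything observed.

## III. Optimal Training on a Schedule

### A. Convergence Analysis

**Assumption 1.** *Each $\nabla F_m$ is $L$-Lipschitz.*

**Assumption 2.** *$\mathbb E\,g_m(w)=\nabla F_m(w)$ and $\mathbb E\|g_m(w)-\nabla F_m(w)\|^2\le\sigma^2$.*

**Assumption 3.** *$f(0)-\inf f\le\Delta$.*

Let $\ell=\lceil\log_2M\rceil$. Let $b_i$ be the largest power of two that divides $i$, capped at $2^\ell$. The sequence begins $1,2,1,4,\dots$, and
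$$\sum_{i\le k}b_i\le(\ell+1)k\le2\ell k.\tag{1}$$
For $u\preceq v$, define
$$A[u,v]=\bigcup_{u\preceq v'\preceq v}A_{v'} .$$
These are the devices that can receive a model from $u$ and report its gradient to $v$.

**Definition 1.** *A pair $u\preceq v$ is a $b$-hop if $|\mathcal M\setminus A[u,v]|<M/b$. A relay of length $k$ is a sequence $v_0\preceq\dots\preceq v_k$ in which each $(v_{i-1},v_i)$ is a $b_i$-hop. The relay number $\Phi$ is the greatest length of a relay.*

Thus every second hop reaches more than half of the devices, every fourth reaches more than three quarters, and so on. Every $2^\ell$-th hop reaches all devices, so $\Phi$ is finite.

We use the following elementary lemma three times.

**Lemma 1.** *Let $\mu:\mathcal M\to[0,1]$ have mean at least $1/b$, and put $\theta=1/(4\ell b)$. There is a power of two $a\le\min\{2^\ell,1/\theta\}$ such that at least $M/a$ devices have $\mu(m)\ge\theta a$.*

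**Proof.** Sort the values as $\mu_1\ge\dots\ge\mu_M$. Since $\sum_{k\le M}1/k\le2\ell$, some $k$ has $\mu_k\ge M/(2\ell bk)$. Let $a$ be the least power of two with $a\ge M/k$. Then $a\le2^\ell$ and $\theta a\le\mu_k\le1$. ∎

**Theorem 1** (Upper Bound). *Under Assumptions 1–3, on every schedule, Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{4\ell L\Delta}{\Phi+1}+2\sigma^2 .$$

**Theorem 2** (Lower Bound). *There is an absolute constant $c>0$ with the following property. Fix any schedule, any $L,\Delta,\sigma>0$, and any algorithm, which may know the schedule. There are a dimension $d$ and an instance satisfying Assumptions 1–3 on which, with probability at least $0.9$,*
$$\|\nabla f(\hat w)\|^2\ge\frac{c\,L\Delta}{(\Phi+1)\,\ell^5\ln^2(6V)} .$$
*The noise of this instance has norm at most $\sigma$ almost surely, and $\|g_m(w)\|^2=O(ML\Delta)$.*

Theorem 1 is proved in Section III-B and Theorem 2 in Appendix A.

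**Remark 1.** Averaging repeated queries makes the term $2\sigma^2$ as small as desired. Hence the minimax error is $\tilde\Theta(L\Delta/(\Phi+1))$ for every $\sigma>0$, where the tilde hides powers of $\log M$ and $\log V$. This measures the cost of mobility and communication, and does not count samples. The hard instance also meets the bounded-gradient assumption of [1], with the stated constant.

**Remark 2.** The hard losses depend on the schedule, so data and mobility may be correlated. The two bounds match when the sampled devices are fixed in advance. For random mobility or sampling, Theorem 2 applies to any fixed schedule that contains all events that can occur. It then need not be tight, because it ignores limits on how many of these events are used. The dimension in Theorem 2 is at least exponential in $M$, and we claim nothing for $\sigma=0$.

### B. Design of RELAY

RELAY performs gradient descent with a table of the latest device gradients. It takes one step per hop and always extends a longest relay that it knows. A *state of level $i$* records the event that created it, a table $(h_m)_{m\in\mathcal M}$, and models $w^0,\dots,w^{i+1}$. Write $\bar h$ for the mean of the table, and put $\gamma=1/(2\ell L)$.

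**Algorithm 1: RELAY**

At $o$, create a state of level $0$ with $h_m=g_m(w^0)$ and $w^1=w^0-\gamma\bar h$. At each event $v$:

1. Let $i$ be the highest level of a state known at $v$.
2. For every known state of level $i$, query all devices of $A_v$ at its model $w^{i+1}$.
3. If one of these states was created at an event $u$ such that $(u,v)$ is a $b_{i+1}$-hop, copy it. Replace $h_m$ by an answer at $w^{i+1}$ for every $m\in A[u,v]$, and set $w^{i+2}=w^{i+1}-\gamma\bar h$. Record the result as a state of level $i+1$ created at $v$, and return to line 1.

Break ties by a fixed rule. Take a state of the highest level $k$, and output one of $w^0,\dots,w^k$ uniformly at random.

The algorithm uses no information about future events. If the schedule is known, it suffices to run it along one longest relay.

**Proof of Theorem 1.** The answers needed in line 3 exist. Indeed, every event between $u$ and $v$ knew the chosen state and knew no state of higher level, so it queried that state's model.

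Every state comes from a relay whose length is its level. Conversely, let $v_0,\dots,v_k$ be a relay. We claim that $v_i$ finishes at level at least $i$. If this holds for $v_i$ but $v_{i+1}$ finishes at level $i$, then some state of level $i$ was created at an event $u\preceq v_i$. The pair $(u,v_{i+1})$ is a $b_{i+1}$-hop, so line 3 would apply, a contradiction. The highest level is therefore $\Phi$.

Follow the output state, and put $\delta_j=\|w^{j+1}-w^j\|$. Let $\bar h^i$ be the table mean used at $w^i$. Any $s$ consecutive integers include a multiple of $2^{\lfloor\log_2s\rfloor}$. Hence the fraction of devices missed by $s$ consecutive hops is at most
$$\pi_s=2^{-\lfloor\log_2s\rfloor}\quad(s<2^\ell),\qquad\pi_s=0\quad(s\ge2^\ell).$$
Note that $\sum_s\pi_s=\ell$. By Assumption 1,
$$\|\bar h^i-\nabla f(w^i)\|\le L\sum_{j<i}\pi_{i-j}\delta_j+\|\xi^i\|,$$
where $\xi^i$ is the mean noise in the table. The choice of table entries depends only on the schedule, so $\mathbb E\|\xi^i\|^2\le\sigma^2$. Young's convolution inequality gives
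$$\sum_{i=0}^{\Phi}\|\bar h^i-\nabla f(w^i)\|^2\le2\ell^2L^2\sum_{j=0}^{\Phi}\delta_j^2+2\sum_{i=0}^{\Phi}\|\xi^i\|^2 .$$
Smoothness also gives
$$f(w^{i+1})\le f(w^i)-\tfrac\gamma2\|\nabla f(w^i)\|^2-\big(\tfrac1{2\gamma}-\tfrac L2\big)\delta_i^2+\tfrac\gamma2\|\bar h^i-\nabla f(w^i)\|^2 .$$
Sum over $i$. Since $\gamma\ell^2L^2\le\frac1{2\gamma}-\frac L2$, the terms $\delta_i^2$ can be dropped. Taking expectations and dividing by $\gamma(\Phi+1)/2$ proves the theorem. ∎

## IV. Evaluation on Mobility Patterns

The evaluation is analytic. In the first two parts, $T$ is a positive multiple of $T_g$.

*1) Periodic mobility.* Suppose edge $n$ serves device $m$ once every $p_{n,m}$ steps, with arbitrary phases. Put $p_{n,m}=\infty$ if it never does. Suppose every device is served in every cloud round and no device carries its state.

**Corollary 1.** *Let $\bar p=\min_n\frac1M\sum_m\min\{p_{n,m},T_g\}$. Then*
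$$\frac{T}{4\ell\bar p}\le\Phi+1\le\frac{77\,\ell\,T}{\bar p},$$
*so the minimax error is $\tilde\Theta(\bar pL\Delta/T)$.*

Up to logarithms, only the best single edge matters. How well the edges mix the data on average plays no role.

**Proof.** For the first inequality, stay at an edge that attains $\bar p$. Let $p$ be the $\lceil M/b\rceil$-th largest of its truncated periods, so that $p\le b\bar p$. If $p<T_g$, waiting $p$ steps gives a $b$-hop. Otherwise, waiting $2T_g$ steps includes a full cloud round and gives one. Now apply (1).

For the second inequality, take any relay. Each cloud event lies in at most two hops, which accounts for at most $4T/T_g$ hops. The remaining hops of a given round are consecutive and occur at one edge $n$.

Apply Lemma 1 to $\mu(m)=\min\{p_{n,m},T_g\}/T_g$. It gives $a\le4\ell T_g/\bar p$ and a set $S$ of at least $M/a$ devices. Edge $n$ serves each of them at most $8\ell T_g/(a\bar p)$ times in the round. Every hop whose index is divisible by $2a$ reaches at least half of $S$, and a device event lies in at most two such hops. So the round has at most $32\ell T_g/(a\bar p)$ of them. It therefore has at most $64\ell T_g/\bar p+2a\le72\ell T_g/\bar p$ remaining hops. ∎

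*2) Sharing experience across edges.* Take $N\ge3$ edges, each with three resident devices that it serves in every step. Each edge $n\ge2$ also has a courier, served by edge $1$ in even steps and by edge $n$ in odd steps.

**Corollary 2.** *If the couriers carry their state, the minimax error is $O(\ell L\Delta/T)$. If no device does, it is $\tilde\Theta(T_gL\Delta/T)$, although every event may publish any dimension-independent number of bits.*

**Proof.** With carrying, every hop from $(1,t)$ to $(1,t+6)$ with $t$ even reaches all devices, so $\Phi\ge\lfloor T/6\rfloor$. Without carrying, each edge never serves at least half of the devices, so $T_g/2\le\bar p\le T_g$. ∎

*3) Exchanging uploads and downloads.*

**Corollary 3.** *If a schedule has a greatest event, reversing its order changes $\Phi+1$ by a factor of at most two. It thus changes the minimax error by at most a polylogarithmic factor.*

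**Proof.** Reversal preserves $A[u,v]$, and $b_1,\dots,b_{2^j-1}$ is a palindrome for every $j$. ∎

## V. Related Work

### A. Hierarchical and Distributed Optimization

Analyses of mobile HFL [1]–[3] give upper bounds for specific methods. The graph oracle model [8] treats arbitrary information flow when all workers sample the same loss. For heterogeneous losses, the tight bounds of [4]–[7] concern particular architectures or worst-case networks. Tyurin [9] gives tight bounds for arbitrary worker speeds, with free communication and for zero-respecting algorithms. Theorems 1 and 2 instead treat arbitrary information flow, with free computation.

Under Hessian similarity, the convex guarantees of [10], [11] use an average over clients, while their nonconvex guarantees follow one selected client. Our results are consistent with this contrast. Fresh random sampling permits variance reduction [12], whose optimality for individually smooth losses was established in [13]. That benefit lies outside our fixed-schedule setting.

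### B. Techniques

The gradient table comes from incremental aggregated gradient methods [14]. Refreshing a part with a small smoothness constant less often is the idea of gradient sliding [15]. Our lower bound uses the chains and random embeddings of [16], [17], and the use of oracle noise to hide information follows [17].

Tracing the contributors of an average comes from interactive fingerprinting codes [18], which Livni [19] applied to gradient methods. Lemmas 2 and 3 adapt the halving algorithm [20]. The transform in Lemma 4 is a pretty good measurement, as used in quantum tomography [21]. What we add is a smooth tracing mechanism whose gradients disclose nothing about absent devices and which creates no spurious stationary points, together with the reduction to a single relay.

## VI. Conclusion

With unrestricted local computation and messages, the relay number determines the dimension-free minimax error of nonconvex HFL on every fixed schedule, up to logarithms. The result turns the design of mobility, sampling and aggregation schedules into a combinatorial problem. Sharp logarithmic factors, moderate dimension, and random sampling under binding channel capacities remain open.

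## Appendix A: Proof of Theorem 2

Throughout, $C$ and $c$ denote positive absolute constants. For $b\ge1$, put
$$P(b)=\lceil4\ell b\ln(6V)\rceil .$$
With $\theta=1/(4\ell b)$, we have $\exp(\theta P(b)-1)>V$.

### 1) From many routes to one relay

For an upward-closed set $Z$ of events and a number $\beta\ge1$, define
$$A_Z(v)=\bigcup_{v'\in Z,\ v'\preceq v}A_{v'},\qquad Z\star\beta=\{v:\ |\mathcal M\setminus A_Z(v)|<M/\beta\}.$$
The set $Z\star\beta$ is upward closed and contained in $Z$. Unlike a hop, this operation lets different devices be reached from different starting events.

**Lemma 2.** *There are numbers $\beta_1,\dots,\beta_R\ge1$ with*
$$\sum_r\beta_r\le C(\Phi+1)\ell^3\ln(6V)$$
*such that the sets $Z_0=\mathcal V$ and $Z_r=Z_{r-1}\star\beta_r$ satisfy $Z_R=\emptyset$.*

**Proof.** Fix an upward-closed $Z$ and a number $b$. Put $Z^0=Z$ and $Z^i=Z^{i-1}\star b_i$. Call $v\in Z$ *bad* if no $u\in Z$ makes $(u,v)$ a $b$-hop. Any predecessor in $Z$ of a bad event is bad. Let $n(v)=|\{u\in Z:u\preceq v\}|$.

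We show by induction that every bad $v\in Z^i$ has $n(v)\ge\exp(\theta i-1)$. This is clear if $\theta i\le1$. Otherwise, let $\mu(m)$ be the fraction of events $u\in Z$ with $u\preceq v$ for which $m\notin A[u,v]$. Its mean is at least $1/b$. Lemma 1 gives $a<i$ and a set $S$ of at least $M/a$ devices.

Let $j$ be the largest multiple of $a$ not exceeding $i$. Since $v\in Z^j$ and $b_j\ge a$, some $v'\preceq v$ in $Z^{j-1}$ has a device $m\in A_{v'}\cap S$. Every $u\preceq v'$ has $m\in A[u,v]$, so
$$n(v')\le(1-\theta a)\,n(v)\le\exp(-\theta a)\,n(v).$$
The event $v'$ is bad and $j-1\ge i-a$. The induction hypothesis now gives the claim.

Thus $Z^{P(b)}$ has no bad event. Concatenate the sequences $b_1,\dots,b_{P(b)}$ for $b=b_1,\dots,b_{\Phi+1}$. An event that survives the first $k$ sequences ends a relay of length $k$, so no event survives them all. Two applications of (1) bound the sum. ∎

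### 2) Choosing the questions

**Lemma 3.** *Let $\mathcal A$ be a family of at most $V$ subsets of $\mathcal M$, each missing at least $M/\beta$ devices. Put $P=P(\beta)$. There are families $\mathcal B_0,\dots,\mathcal B_P$ of subsets of $\mathcal M$ such that:*

- *$\emptyset\in\mathcal B_0$;*
- *no member of $\mathcal B_P$ is contained in a member of $\mathcal A$;*
- *for $B\in\mathcal B_{i-1}$, the set $S_i(B)=\{m:B\cup\{m\}\in\mathcal B_i\}$ has at least $M/b_i$ elements.*

**Proof.** Let $n(B)$ count the members of $\mathcal A$ that contain $B$. Put $\mathcal B_P=\{B:n(B)=0\}$. Going backwards, let $\mathcal B_{i-1}$ consist of all $B$ with $|S_i(B)|\ge M/b_i$. These families are closed under taking supersets, so $\mathcal B_i\subseteq\mathcal B_{i-1}$.

With $\theta=1/(4\ell\beta)$, we show by downward induction that
$$n(B)<\exp(\theta(P-i)-1)\quad\Longrightarrow\quad B\in\mathcal B_i .$$
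This is clear if $n(B)=0$. Otherwise $P-i>1/\theta$. The function $\mu(m)=1-n(B\cup\{m\})/n(B)$ has mean at least $1/\beta$. Take $a$ from Lemma 1, and let $j$ be the first multiple of $a$ above $i$. Then $j\le i+a\le P$.

At least $M/a\ge M/b_j$ devices satisfy
$$n(B\cup\{m\})\le\exp(-\theta a)\,n(B)<\exp(\theta(P-j)-1).$$
Hence $B\in\mathcal B_{j-1}\subseteq\mathcal B_i$. The case $B=\emptyset$, $i=0$ completes the proof. ∎

The set $B$ will be a record of devices that have touched the model. The next link will be stored on $S_i(B)$.

### 3) Reading a device from a model

Choose a basis $(y_m)$ of $\mathbb R^M$ with $\langle y_m,y_{m'}\rangle=1+\mathbb 1[m=m']$. Write $E_S=\operatorname{span}\{y_m:m\in S\}$.

The construction has one *stage* for each $r\le R$. Stage $r$ uses Lemma 3 with $\beta_r$ and
$$\mathcal A_r=\{A_{Z_{r-1}}(v):v\notin Z_r\}.$$
It has phases $i=1,\dots,P(\beta_r)$. Phase $i$ consists of the blocks
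$$H_{i,j}=\bigoplus_{B\in\mathcal B_{i-1}}E_{S_i(B)}^{\otimes2^j},\qquad j=0,\dots,J,$$
where the sums are orthogonal and $J=6\ell+C$ is an integer. For $A\subseteq\mathcal M$, define the subspaces
$$H_{i,j}(A)=\bigoplus_{B\in\mathcal B_{i-1},\ B\subseteq A}E_{S_i(B)\cap A}^{\otimes2^j}.$$
Each is spanned by a subset of the product basis of its block. By Lemma 3, these subspaces are zero in the last phase whenever $A\in\mathcal A_r$.

**Lemma 4** (Readout). *For $B'\in\mathcal B_i$, there are linear maps $T_{B'}$ from $H_{i,J}$ to real Hilbert spaces, and closed convex sets $D_{B'}\ni0$, with the following properties. Put $e_{B'}(X)=T_{B'}X-\operatorname{proj}_{D_{B'}}T_{B'}X$ and $a_{B'}=\|e_{B'}\|$.*

*(a) $\sum\|T_{B'}X\|^2=\|X\|^2$ and $\big(\sum a_{B'}(X)^2\big)^{1/2}\ge\|X\|-0.1$.*

*(b) Let $X\in H_{i,J}(A)$ and $\|X\|\le2$. Then $e_{B'}(X)=0$ unless $B'\subseteq A$, and $T_{B'}^*e_{B'}(X)\in H_{i,J}(A)$.*

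**Proof.** Put $\nu=2^J$ and $\eta=2^{-M}/10$. Fix a summand $B$, and write $S=S_i(B)$. Let $G$ be uniformly distributed on the Frobenius unit sphere of operators on the complexification of $E_S$. For $X\in E_S^{\otimes\nu}$, define
$$\Omega=\mathbb E\,(GG^*)^{\otimes\nu},\qquad\psi_X(G)=(G^*)^{\otimes\nu}\Omega^{-1/2}X .$$
The operator $\Omega$ is positive definite, and $\mathbb E\|\psi_X(G)\|^2=\|X\|^2$.

Assign $G$ to *cell* $m$ if $m$ is the least maximizer of $\|G^*y_m\|$ over $S$. Let $T_{B'}X$ list the restrictions of $\psi_{X_B}$ to cell $m$, over all pairs $(B,m)$ with $B\cup\{m\}=B'$. Regard this list as an element of a real $L^2$ space. Let $D_{B'}$ consist of the lists whose functions have norm at most $\eta$ almost everywhere.

The residual is then, pointwise,
$$e(G)=\big(1-\eta/\|\psi(G)\|\big)_+\psi(G).$$
There are at most $2^M$ summands, so the triangle inequality gives (a).

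For (b), only summands $B\subseteq A$ matter, and each has $X\in E_{A\cap S}^{\otimes\nu}$. The cases $A\cap S=\emptyset$ and $A\cap S=S$ are immediate. Otherwise, put $k=|A\cap S|<M$, and let $\Pi$ be the orthogonal projection onto $E_{A\cap S}$.

For $|\zeta|=1$, the operator $U_\zeta=\Pi+\zeta(I-\Pi)$ is unitary. The average of $U_\zeta^{\otimes\nu}$ over $\zeta$ is $\Pi^{\otimes\nu}$. By invariance of the sphere, $\Omega$ commutes with $U_\zeta^{\otimes\nu}$, and hence with $\Pi^{\otimes\nu}$. Therefore $\psi_X(G)=\psi_X(\Pi G)$.

*The residual is localized.* A homogeneous polynomial $p$ of degree $\nu$ in at most $M^2$ complex variables satisfies
$$\sup|p|^2\le(\nu+1)^{M^2}\,\mathbb E|p|^2$$
on the unit sphere. Indeed, the sum of the squared moduli of an orthonormal basis of these polynomials is unitarily invariant, so it equals their dimension. Apply this to the conjugated coordinates of $\psi_X$. Homogeneity gives
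$$\|\psi_X(G)\|^2\le4(\nu+1)^{M^2}\|\Pi G\|_F^{2\nu}.$$
Put $\delta=M^{-3/2}/2$. If $\|(I-\Pi)G\|_F>\delta$, the right side is at most
$$4(\nu+1)^{M^2}\exp(-\nu/4M^3)\le\eta^2,$$
provided the constant in $J$ is large enough. Thus $e(G)=0$ outside the region $\|(I-\Pi)G\|_F\le\delta$.

*In this region, the maximizer belongs to $A$.* Let $s=\max_{m\in A\cap S}\|G^*y_m\|$. The Gram matrix of the $y_m$ dominates the identity, so
$$ks^2\ge\|\Pi G\|_F^2\ge3/4 .$$
For $m'\in S\setminus A$, we have $\Pi y_{m'}=\frac1{k+1}\sum_{m\in A\cap S}y_m$. Consequently,
$$\|G^*y_{m'}\|\le\tfrac k{k+1}s+\sqrt2\,\delta<s .$$
This proves the first assertion of (b).

*The adjoint stays in the subspace.* The map $G\mapsto U_\zeta G$ preserves the measure, the region, the value $e(G)$, and all scores $\|G^*y_m\|$ with $m\in A\cap S$. It therefore preserves each cell within the region. Hence
$$\mathbb E\big[\mathbb 1_{\text{cell }m}(G)\,\Omega^{-1/2}G^{\otimes\nu}e(G)\big]$$
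is fixed by every $U_\zeta^{\otimes\nu}$, and so by $\Pi^{\otimes\nu}$. Each summand of $T_{B'}^*e_{B'}$ is a sum of real parts of such vectors. ∎

### 4) Linking the blocks

List all blocks in order, preceded by one block $\mathbb R$. Call them $H_1=\mathbb R,H_2,\dots,H_K$. Link $k$ is a function $\phi_{k,m}(x,z)$ of $x\in H_{k-1}$ and $z\in H_k$. In link $1$, $x$ is the constant $1$. Each link has a weight $\omega_k$ and a closed convex cone $\mathcal K_k\subseteq H_k$. Write $\bar\phi_k$ for its average over $m$.

A *squaring link* leads into $H_1$ and into each $H_{i,j}$ with $j\ge1$. It is the same for all devices:
$$\phi(x,z)=\sum_B\frac{\langle z_B,x_B\otimes x_B\rangle}{\rho_B},\qquad\rho_B=\big(\|x_B\|^2+\|z_B\|^2\big)^{1/2},$$
with $0/0=0$. Its weight is $1$. Its cone consists of those $z$ for which every $z_B$ is a symmetric positive semidefinite matrix.

A *question link* leads into each $H_{i,0}$. Fix a smooth function $\kappa\ge2$ with $0\le\kappa'\le1$, such that $\kappa'=1$ on $[-3,3]$ and $\kappa'=0$ outside $[-4,4]$. Define
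$$\phi_m(x,z)=30\sum_{B\in\mathcal B_{i-1}}\frac{M\,\mathbb 1[m\in S_i(B)]}{|S_i(B)|}\;a_B(x)^2\,\kappa\!\left(\frac{\langle z_B,y_m\rangle}{a_B(x)}\right).$$
Terms with $a_B=0$ are zero. The weight is $b_i$, and the cone is the whole block.

For $i>1$, the functions $a_B$ are the readout of the preceding phase. For $i=1$, take $T_\emptyset=I$, all other $T_B=0$, and all $D_B=\{0\}$. Then $a_\emptyset(x)=\|x\|$, and Lemma 4(a) still holds.

**Lemma 5.**

*(a) Each link and its gradient vanish when $x=0$. The gradient of $\phi_{k,m}$ is $C\omega_k$-Lipschitz, and that of $\bar\phi_k$ is $C$-Lipschitz.*

*(b) Let $m\in A$ and $\|x\|\le2$. For a link within a stage, if $x$ and $z$ lie in the subspaces $H_{i,j}(A)$ of their blocks, so do the two partial gradients. For the first link of a stage, this holds for $\nabla_z$ with arbitrary $x$.*

*(c) Suppose $x_0=1$, and $x_j\in\mathcal K_j$ with $\|x_j\|\le1$ for all $j\ge1$. Suppose also that $\|x_{k-1}\|\ge0.9$ and $0\le t\le2$. Then some $\upsilon\in\mathcal K_k$ with $\|\upsilon\|\le1$ satisfies*
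$$\big\langle\nabla_z\bar\phi_k(x_{k-1},x_k)+t\nabla_x\bar\phi_{k+1}(x_k,x_{k+1}),\ \upsilon\big\rangle\ge c_0,$$
*where $c_0>0$ is absolute and the second term is absent for $k=K$.*

**Proof.** (a) A squaring summand is a cubic form of norm at most one, divided by the norm of its argument. Its second derivative is bounded away from the origin by an absolute constant, and its gradient tends to zero at the origin.

For a question summand, put $s=\langle z_B,y_m\rangle$ and $\tau=s/\|e_B\|$. The gradient of $a_B^2\kappa(\tau)$ with respect to $(T_Bx,s)$ is
$$\Big(\big(2\kappa(\tau)-\tau\kappa'(\tau)\big)e_B,\ \ \|e_B\|\kappa'(\tau)\Big).\tag{2}$$
This is a $C$-Lipschitz function of $(e_B,s)$, since $\kappa'$ has compact support. The residual $e_B$ is $1$-Lipschitz in $T_Bx$.

For any choice of devices $m(B)$, the map $(x,z)\mapsto(T_Bx,\langle z_B,y_{m(B)}\rangle)_B$ has norm at most $\sqrt2$. The bound for $\phi_{k,m}$ follows from $M/|S_i(B)|\le b_i$. The function $\bar\phi_k$ is an average, over choices $m(B)\in S_i(B)$, of sums with coefficient $30$. This gives its bound.

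(b) The gradients of a squaring summand are combinations of $(z_B+z_B^\top)x_B$ and $x_B$, and of $x_B\otimes x_B$ and $z_B$.

For a question link, $\nabla_x$ is a combination of the vectors $T_B^*e_B$. Summand $B$ of $\nabla_z$ is a multiple of $y_m$, and it vanishes unless $a_B>0$ and $m\in S_i(B)$. Lemma 4(b) now applies. In the first phase, only $B=\emptyset$ occurs.

(c) Consider one squaring summand with $z\succeq0$, and drop the index $B$. Then $0\le\phi\le\|z\|\|x\|^2/\rho$, and
$$\nabla_x\phi=\frac{2zx}\rho-\frac{\phi x}{\rho^2},\qquad\nabla_z\phi=\frac{x\otimes x}\rho-\frac{\phi z}{\rho^2}.$$
Using $\|zx\|^2\le\|z\|\langle x,zx\rangle$, we obtain
$$\|\nabla_x\phi\|\le3\sqrt\phi\le3\|x\|,\qquad\langle\nabla_x\phi,x\rangle\ge\phi,\tag{3}$$
$$\langle\nabla_z\phi,z\rangle\ge0,\qquad\Big\langle\nabla_z\phi,\frac{x\otimes x}{\|x\|}\Big\rangle\ge\frac{\|x\|^5}{\rho^3}.\tag{4}$$

For a question link, (2) gives $\nabla_x\bar\phi=\sum_Bc_BT_B^*e_B$ with $0\le c_B\le C$. Since $0\in D_B$, we have $\langle e_B,T_Bx\rangle\ge a_B^2$. Together with Lemma 4(a) and (3), this shows that both kinds of link satisfy
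$$\|\nabla_x\bar\phi\|^2\le C\langle\nabla_x\bar\phi,x\rangle.\tag{5}$$

Now write $x=x_{k-1}$ and $z=x_k$. Let $q=t\nabla_x\bar\phi_{k+1}(x_k,x_{k+1})$ be the contribution of the next link.

*Suppose link $k$ is a question link.* We have $0.64\le\sum a_B^2\le1$. The summands with $\|z_B\|>2a_B$ contribute at most $1/4$ to this sum. On the other summands with $a_B>0$, we have $|\tau|<3$, so $\kappa'(\tau)=1$.

Take $\upsilon_B=a_By_{m(B)}/\sqrt2$ for any $m(B)\in S_i(B)$. All inner products among the $y_m$ are at least one, so
$$\langle\nabla_z\bar\phi_k,\upsilon\rangle\ge30\cdot0.39/\sqrt2>8 .$$
The next link is a squaring link, so $\|q\|\le6$ by (3). This proves the claim.

*Suppose link $k$ is a squaring link.* If $\|q\|>1/50$, take $\upsilon=z$. The claim follows from (4) and (5).

Otherwise, take $\upsilon_B=x_B\otimes x_B/\|x_B\|$ when $x_B\ne0$ and $\|z_B\|\le2\|x_B\|$, and $\upsilon_B=0$ elsewhere. The selected summands satisfy $\sum\|x_B\|^2\ge0.81-0.25$. By (4),
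$$\langle\nabla_z\bar\phi_k,\upsilon\rangle\ge0.56/5^{3/2}>1/25 .$$
Subtracting $\|q\|\le1/50$ proves the claim. ∎

### 5) The losses

Give block $k$ the length scale $\lambda_k=\max_{j\ge k}2^{k-j}\omega_j$. Then $\lambda_k\ge\omega_k\ge1$ and $\lambda_{k+1}\le2\lambda_k$. Put
$$\Lambda=\sum_k\lambda_k,\qquad D^2=\sum_k\lambda_k^2\le2M\Lambda .$$
By (1), stage $r$ has total weight at most $(2\ell+J)P(\beta_r)$. Since $\Lambda\le2\sum_k\omega_k$, Lemma 2 gives
$$\Lambda\le C(\Phi+1)\,\ell^5\ln^2(6V).\tag{6}$$

Let $\mathcal H=\bigoplus_kH_k$. Fix a smooth cutoff $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $x\in\mathcal H$, write $\hat x_k=x_k/\lambda_k$ and $\hat x_0=1$. Define
$$\Psi_m(x)=\sum_k\lambda_k\,\chi(\|\hat x_{k-1}\|)\,\chi(\|\hat x_k\|)\,\phi_{k,m}(\hat x_{k-1},\hat x_k),$$
$$\mathcal C=\{x:\ x_k\in\mathcal K_k,\ \|x_k\|\le\lambda_k\text{ for all }k\},$$
$$h_m(x)=\tfrac\Gamma2\big(\operatorname{dist}(x,\mathcal C)^2-\|x\|^2\big)-\Psi_m(x).$$
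Thus $\nabla h_m=-\Gamma\operatorname{proj}_{\mathcal C}-\nabla\Psi_m$.

For a linear isometry $U:\mathcal H\to\mathbb R^d$, put
$$F_m(w)=\Gamma\operatorname{hub}(\|w\|)+\chi(\|w\|/R_0)\,h_m(U^\top w).$$
Here $\operatorname{hub}(s)=s^2/2$ for $s\le R_0$, and $\operatorname{hub}(s)=R_0s-R_0^2/2$ for larger $s$.

We next describe what each event can know. For an event $v$, let $r$ be the first index with $v\notin Z_r$, and put $A=A_{Z_{r-1}}(v)$. Let $W_v$ be the sum of $H_1$, all blocks of the stages before $r$, and the subspaces $H_{i,j}(A)$ of stage $r$.

We have $A_v\subseteq A$ and $A\in\mathcal A_r$. Moreover, $u\preceq v$ implies $W_u\subseteq W_v$. Every $W_v$ is spanned by basis vectors and is orthogonal to the last block $H_K$.

**Lemma 6.** *The ratio $R_0/D$ and the number $\Gamma$ can be chosen as absolute constants so that the following hold for every $U$.*

*(a) Each $\nabla F_m$ is $C$-Lipschitz and bounded by $CD$, and $f(0)-\inf f\le C\Lambda$.*

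*(b) $\|\nabla f(w)\|\ge c$ if $\|w\|\ge R_0$, or if the last block of $U^\top w$ has norm at most $1/2$.*

*(c) $\nabla h_m(0)\in H_1$ for all $m$, and $\nabla h_m(W_v)\subseteq W_v$ for $m\in A_v$.*

**Proof.** By Lemma 5(a), the gradient of term $k$ of $\Psi_m$ has Lipschitz constant at most $C\omega_k/\lambda_k\le C$. Each block occurs in at most two terms. So $\nabla\Psi_m$ is $C$-Lipschitz, $\|\nabla\Psi_m\|\le CD$, and $|\Psi_m|\le CD^2$.

The average $\bar\Psi$ satisfies $|\bar\Psi|\le C\Lambda$. Each block gradient $\nabla_k\bar\Psi$ is bounded by $C$ and is $C$-Lipschitz in $(x_{k-1},x_k,x_{k+1})$. None of these constants depends on $\Gamma$.

*Inside the ball.* Let $\|w\|\le R_0$, $x=U^\top w$ and $p=\operatorname{proj}_{\mathcal C}x$. Then
$$U^\top\nabla f(w)=\Gamma(x-p)-\nabla\bar\Psi(x).$$
Suppose $\|x_K\|\le1/2$ and $\|\nabla f(w)\|\le1$. Every block then satisfies $\|x_k-p_k\|\le C/\Gamma$.

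Since $\hat p_0=1$ and $\|\hat p_K\|\le1/2$, some $k$ has $\|\hat p_{k-1}\|\ge0.9>\|\hat p_k\|$. The cutoffs equal one and have zero derivative at $p$. Lemma 5(c), with $t=\lambda_{k+1}/\lambda_k$, gives $\upsilon\in\mathcal K_k$ such that $\langle\nabla_k\bar\Psi(p),\upsilon\rangle\ge c_0$.

The direction $\upsilon$ is feasible for $\mathcal C$ at $p$, so $\langle x_k-p_k,\upsilon\rangle\le0$. Therefore
$$\|\nabla f(w)\|\ge c_0-C/\Gamma\ge c_0/2$$
for a sufficiently large absolute constant $\Gamma$. Fix this $\Gamma$.

*Outside the ball.* We have $\|\nabla h_m\|\le CD$. For $R_0\ge D$, we also have $|h_m|\le CDR_0$ on the ball of radius $2R_0$. Hence the second term of $F_m$ has a $C$-Lipschitz gradient of norm at most $CD$, with constants independent of $R_0$.

Choose $R_0$ to be a sufficiently large multiple of $D$. The radial derivative of $f$ is then at least one for $\|w\|\ge R_0$. This finishes (b) and shows that the infimum is attained inside the ball. There $f\ge-C\Lambda$, while $f(0)\le C\Lambda$. This proves (a).

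*Invariance.* The orthogonal projection onto $W_v$ maps $\mathcal C$ into itself. By uniqueness of the nearest point, $\operatorname{proj}_{\mathcal C}$ maps $W_v$ into itself.

Lemma 5(b) handles the links of stage $r$. The cutoffs only add multiples of the blocks themselves, and they remove a link when its first argument has norm at least two. On $W_v$, the last block of stage $r$ and all later blocks are zero. The later links therefore have zero gradient by Lemma 5(a). At $x=0$, only link $1$ contributes. ∎

### 6) Randomized algorithms

We first define the oracle. For $\|w\|\ge2R_0$, it returns the exact gradient, which does not depend on $U$. Otherwise, write
$$\nabla F_m(w)=s\,w+Uq .$$
The number $s$ and the vector $q=\chi(\|w\|/R_0)\nabla h_m(U^\top w)$ are continuous functions of $(\|w\|,U^\top w)$ on a compact set. These functions do not depend on $d$.

The oracle rounds $s$, and each coefficient of $q$ in the chosen basis, by
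$$\alpha\mapsto\tau\lfloor\alpha/\tau+\xi\rfloor ,$$
using independent uniform variables $\xi\in[0,1)$. This rounding is unbiased and keeps zeros. With the same $\xi$, two numbers at distance $\delta$ round differently with probability at most $\delta/\tau$. Choosing $\tau>0$ small makes the noise as small as desired, uniformly in $d$.

Choose $U$ uniformly at random. For each possible list of published bit strings, define an *ideal run* with the same algorithm and oracle coins. In this run, events read the listed strings. At event $v$, the oracle computes $(s,q)$ from $\operatorname{proj}_{W_v}U^\top w$ in place of $U^\top w$.

By Lemma 6(c), the rounded vector $q$ lies in $W_v$. The ideal answer thus depends on $U$ only through $U|_{W_v}$, and the initial answers only through $U|_{H_1}$. The subspaces $W_v$ increase along $\preceq$. By induction, every query at $v$ is a function of the coins and $U|_{W_v}$.

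Condition on these. For every unit vector $a\perp W_v$ in $\mathcal H$, the vector $Ua$ is uniform on the unit sphere of $(UW_v)^\perp$. Hence a query with $\|w\|<2R_0$ satisfies
$$\mathbb E\big\|U^\top w-\operatorname{proj}_{W_v}U^\top w\big\|^2\le\frac{4R_0^2\dim\mathcal H}{d-\dim\mathcal H}.\tag{7}$$
By uniform continuity, the probability that the real and ideal answers to this query differ tends to zero as $d\to\infty$. The convergence is uniform over algorithms.

The ideal output is a function of the coins and the restriction of $U$ to $\sum_vW_v$. This subspace is orthogonal to $H_K$. By the argument for (7), the output satisfies a condition of Lemma 6(b) with probability tending to one.

The numbers of queries and of lists of bit strings are bounded independently of $d$. So, for large $d$, with probability at least $0.9$, no ideal run has a differing answer and every ideal output has gradient norm at least $c$. On this event, the real run coincides with the ideal run for the strings that it actually publishes. Some fixed $U$ therefore gives $\|\nabla f(\hat w)\|\ge c$ with probability at least $0.9$.

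Finally, let $C$ be the constant of Lemma 6(a), and put $\epsilon^2=L\Delta/(C^2\Lambda)$. Replace each $F_m(w)$ by
$$\frac{C\epsilon^2}{L}\,F_m\!\Big(\frac{Lw}{C\epsilon}\Big).$$
The argument above applies to the correspondingly rescaled algorithm. The new losses are $L$-smooth, and their gap is at most $\Delta$. Their squared gradient norms are $O(\epsilon^2D^2)=O(ML\Delta)$. Choose $\tau$ so that the rescaled noise is at most $\min\{\sigma,\sqrt{L\Delta}\}$.

With probability at least $0.9$, the output satisfies $\|\nabla f(\hat w)\|^2\ge c^2\epsilon^2$. Substituting (6) proves Theorem 2. ∎
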